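# Marginal feature screening of binary response data with conditionally independent covariates: Asymptotically optimal retention of classification accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal screening keeps the $d$ covariates with the largest index, in the hope that they classify almost as well as the best $d$ covariates. We study how far this hope is justified when the response is binary and the covariates are independent given the response, with otherwise arbitrary distributions. The gain of a set of covariates is the largest value of sensitivity plus specificity minus one that it can achieve. We construct a marginal index, depending on $d$, whose top $d$ covariates always have at least $d/(2d+8)$ times the gain of the best $d$ covariates. No marginal index can guarantee a factor above $\lceil d/2\rceil/d$, so the optimal factor tends to $1/2$. The same index retains half of the best error exponent, up to an additive constant. In contrast, Jensen-Shannon screening guarantees only the order of the square of the best gain, and no index that ignores $d$ guarantees a constant factor for all $d$. For categorical covariates, the guarantee on the gain carries over to a fitted classifier, up to a sampling error and without a minimum signal condition.

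**Keywords:** ultra-high-dimensional; binary response; feature screening; Bayes error; Jensen-Shannon divergence; Bhattacharyya distance

**Mathematics Subject Classification:** 62H30, 62B15, 62R07

## 1. Introduction

In genomics and related fields, the number of covariates often exceeds the sample size by orders of magnitude. Since Fan and Lv [1], a standard first step has been to compute an index for each covariate separately and keep the largest ones. For a categorical response, the available indexes include the t-statistic [2], the Kolmogorov-Smirnov statistic [3], the mean-variance index [4], and information gain [5]. Jiang and Deng [6] proposed the Jensen-Shannon (JS) divergence [7] between the two class-conditional distributions. They argued that the purpose of screening is classification, and that a larger divergence means a larger contribution to it.

On the side of screening theory, sure screening and ranking consistency say that covariates with a sufficiently large population index are recovered. They do not compare the accuracy of the selected set with that of the best set of the same size. This comparison matters when there are more informative covariates than can be kept.

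On the side of pattern recognition, the classical results on this comparison are negative. Elashoff et al. [8], Toussaint [9], and Cover [10] showed that the individually best covariates need not form the best subset, even under conditional independence. In that setting, the Bhattacharyya bounds [11] give a ranking whose gain is at least half the *square* of the best gain. Kontorovich's inequality [12] implies that ranking by total variation retains a fraction of order $d^{-1/2}$. Constant factors were obtained for team selection by Kleinberg and Raghu [13] and Sekar et al. [14], using individual scores that depend on the team size. We borrow that idea. Their guarantees concern classes of submodular objectives, however, and classification gain is not submodular.

The main contributions of this paper, all for a binary response, equal class weights, and conditionally independent covariates, are as follows:

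(1) We construct a trimmed Bhattacharyya index that retains at least the fraction $d/(2d+8)$ of the best gain. We also show that no marginal index can guarantee more than $\lceil d/2\rceil/d$. To our knowledge, no constant factor was previously established.

(2) We show that JS screening has no positive factor at any fixed $d$. Among indexes that must serve all sizes $d\le\bar d$ at once, the optimal factor has order $\bar d^{-1/4}$.

(3) For categorical covariates, we give a finite-sample version that needs no lower bound on signals or cell probabilities.

Some of the tools come from elsewhere. Clipped likelihood ratios go back to Huber [15]. Klass [16] approximated the mean absolute value of an independent sum by moments that are quadratic near zero and linear in the tails. Our use of characteristic functions follows Haagerup [17].

Section 2 describes the method, Section 3 states its properties, Section 4 evaluates the bounds numerically, and Section 5 concludes. All proofs are in the Appendix.

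## 2. Feature screening method

### 2.1. Basic assumption

Let $Y\in\{1,2\}$ be the response, and let $\mathbf x_1,\dots,\mathbf x_p$ be covariates with values in arbitrary measurable spaces. Write $P_j$ and $Q_j$ for the laws of $\mathbf x_j$ given $Y=1$ and $Y=2$. For a set $S$ of covariates, write $P_S$ and $Q_S$ for the joint laws. Logarithms are natural.

A *marginal index* is any function $\iota(P,Q)$ with values in $[-\infty,\infty]$. For $d\le p$, it selects the set $\hat S$ of the $d$ covariates with the largest $\iota(P_j,Q_j)$. Ties go to the smaller subscript.

### 2.2. Classification gain

The *gain* and the *balanced Bayes error* of $S$ are

$$T(S)=\sup_E\{P_S(E)-Q_S(E)\},\qquad R(S)=\frac{1-T(S)}2 .$$

Let $T_d^*=\max_{|S|=d}T(S)$ and $R_d^*=(1-T_d^*)/2$. If $P_S,Q_S$ have densities $f_1,f_2$ and $\rho(S)=\int\sqrt{f_1f_2}$, the Bhattacharyya bounds [11] are

$$1-\rho(S)\le T(S)\le\sqrt{1-\rho(S)^2}. \tag{2.1}$$

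### 2.3. JS-SIS

With $M=(P+Q)/2$, the method JS-SIS of [6] ranks by

$$\mathrm{JS}(P,Q)=\tfrac12D_{\rm KL}(P\,\|\,M)+\tfrac12D_{\rm KL}(Q\,\|\,M).$$

Its adjusted form AJS-SIS divides this by the logarithm of the number of categories.

### 2.4. TB-SIS

Let $P,Q$ have densities $f_1,f_2$. A *trimming* is a pair of measurable functions $0\le\bar f_1\le f_1$ and $0\le\bar f_2\le f_2$. Put

$$a_r=\int\bar f_r,\qquad \rho=\int\sqrt{\bar f_1\bar f_2},\qquad b=-\log\rho,\qquad v=\log\frac{a_1a_2}{\rho^2}.$$

Then $0\le v\le2b$. The *trimmed Bhattacharyya index* is

$$\kappa_d(P,Q)=\inf\left\{db+\sqrt{d^2b^2+dv}\right\}, \tag{2.2}$$

where the infimum is over trimmings with $\rho>0$, and is $\infty$ if there are none. We call screening by $\kappa_d$ TB-SIS.

The two terms describe two ways in which evidence accumulates. Rare decisive outcomes add up linearly in $d$, whereas frequent weak differences add up like $\sqrt d$. Trimming separates the two.

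## 3. Theoretical properties

We use the following conditions.

(C1) *The covariates are independent given $Y$.*

(C2) *Each covariate has at most $L$ categories, and we have at least $n$ independent observations from each class.*

Some condition like (C1) is unavoidable. If $Y$ is the parity of two among many independent fair bits, every covariate has the same index, although one pair classifies perfectly.

We say that an index *guarantees the factor $c$ at size $d$* if $T(\hat S)\ge cT_d^*$ for every $p\ge d$ and every distribution satisfying (C1).

### 3.1. Accuracy retention property

**Theorem 3.1.** *Under (C1), the set selected by $\kappa_d$ satisfies*

$$T(\hat S)\ge\frac{d}{2d+8}\,T_d^*\qquad\text{and}\qquad R(\hat S)\le\sqrt{e\,R_d^*}. \tag{3.1}$$

The proof also applies if (2.2) is restricted to the untrimmed pair and the trimmings $\bar f_1=\min(f_1,cf_2)$, $\bar f_2=\min(f_2,cf_1)$ with $c\ge1$. So a one-dimensional minimization for each covariate is enough to obtain (3.1).

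**Theorem 3.2.** *Assume (C1) and (C2). Select $\hat S$ by applying $\kappa_d$ to the empirical class frequencies, and fit the naive Bayes classifier on $\hat S$ with these frequencies and equal priors. For $0<\zeta<1$, with probability at least $1-\zeta$, its sensitivity plus specificity minus one is at least*

$$\frac d{2d+8}\,T_d^*-C_0\sqrt{\frac{d\,\{L+\log(p/\zeta)\}}{n}},$$

*where $C_0$ is an absolute constant.*

### 3.2. Optimality property

**Theorem 3.3.** *Fix $d$, a marginal index (which may depend on $d$), and $R\in(0,1/2)$. There are binary covariates satisfying (C1) for which*

$$R_d^*=R\qquad\text{and}\qquad 2R(\hat S)=(2R)^{\lceil d/2\rceil/d}.$$

*In particular, no marginal index guarantees a factor above $\lceil d/2\rceil/d$ at size $d$.*

Hence the best factor at size $d$ is $1/2+O(1/d)$. For even $d$, the power $1/2$ in the second bound of (3.1) is also the best possible.

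**Theorem 3.4.** *Under (C1), JS-SIS satisfies $T(\hat S)\ge(T_d^*)^2/7$. For every $d$, there are binary covariates satisfying (C1), with $T_d^*$ positive and arbitrarily small, for which both JS-SIS and AJS-SIS have $T(\hat S)\le10(T_d^*)^2$.*

**Theorem 3.5.** *Let $\bar d\ge1$ be an integer. No single marginal index guarantees a factor above $\bar d^{-1/4}$ at both sizes $1$ and $\bar d$. The index $\kappa_{\sqrt{\bar d}}$ guarantees the factor $\bar d^{-1/4}/10$ at every size $d\le\bar d$.*

## 4. Numerical illustration

Table 1 evaluates the bounds as balanced accuracies $1-R$. The entries come from the formulas, not from simulation.

**Table 1.** Guaranteed balanced accuracy (%) under (C1).

| Accuracy of the best subset | 55 | 60 | 70 | 80 | 90 |
|---|---|---|---|---|---|
| Bhattacharyya ranking, by (2.1) | 50.3 | 51.0 | 54.2 | 60.0 | 70.0 |
| TB-SIS, $d=100$ | 52.4 | 54.8 | 59.6 | 64.4 | 69.2 |
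| TB-SIS, $d\to\infty$ | 52.5 | 55.0 | 60.0 | 65.0 | 70.0 |
| Ceiling for any index, $d$ even | 52.6 | 55.3 | 61.3 | 68.4 | 77.6 |

For weak and moderate signals, TB-SIS is close to the ceiling. Above 90%, the classical bound for Bhattacharyya ranking is stronger than (3.1), and TB-SIS matches its order as $R_d^*\to0$.

## 5. Conclusions

For a binary response and conditionally independent covariates, marginal screening can always retain about half of the best gain when $d$ is large, and no index can guarantee more. A factor that is uniform in $d$ requires an index that depends on $d$. We have not determined the exact factor at each finite $d$. It also remains open whether the last row of Table 1 is attainable at every signal level.

## Appendix

Assume (C1) throughout. We call a pair $(P,Q)$ an *experiment*, and identify a set $S$ with the experiment $(P_S,Q_S)$. The *score* of an experiment is $Z=(f_1-f_2)/(f_1+f_2)$, viewed as a random variable under $M=(P+Q)/2$. It is the posterior mean of a uniform sign that chooses between $P$ and $Q$. Thus $|Z|\le1$, $EZ=0$, and $T=E|Z|$. Primes on random variables denote independent copies.

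For $w\ge0$, define the Huber function

$$\psi_w(z)=\max_{|u|\le1}(uz-wu^2)=\begin{cases}z^2/(4w),&|z|<2w,\\ |z|-w,&|z|\ge2w.\end{cases}$$

For $K>0$, let $D_K=\min_cE\psi_K(Z-c)$, which is nonincreasing in $K$. At a minimizer $c$, the variable $g=\frac{d\psi_K}{dz}(Z-c)$ satisfies $|g|\le1$ and $Eg=0$. Write $Z=c+2Kg+h$, so that $h$ has the sign of $g$ and vanishes unless $|g|=1$. With $s=Eg^2$ and $\mu=E|h|$,

$$c=-Eh,\qquad D_K=\mu+Ks,\qquad E(Zg)=D_K+Ks. \tag{1}$$

The *doubled experiment* is $(P\otimes Q,Q\otimes P)$. Its score $\tilde Z$ is symmetric, and equals $(Z-Z')/(1-ZZ')$ under the measure $(1-ZZ')\,d(M\otimes M)$. Put $\Gamma_w=E\psi_w(\tilde Z)$. Finally, let $\phi(x)=(1-e^{-x})/2$.

We need six lemmas. Lemma 1 bounds what rejected covariates can add to an arbitrary set $C$. Lemmas 2–5 show that selected covariates reach about half of that bound, and Lemma 6 combines the two.

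**Lemma 1.** *Let $B$ consist of $m\le d$ covariates with $\kappa_d<\tau$, where $\tau>0$, and let $C$ be disjoint from $B$. Let $\phi(\tau)\le K\le1/2$ and $W=\phi(m\tau/d)$. If $D_K(C)\le K-W$, then $T(C\cup B)\le2K$.*

Proof of Lemma 1: The expression in (2.2) is the larger root of $\kappa^2=2db\kappa+dv$. So each covariate in $B$ has a trimming with $2b+v/\tau\le\tau/d$. The product of these is a trimming of $B$, and $b$ and $v$ add. For this product, put $\alpha=a_1a_2$ and $\Lambda=1+1/\tau$. Then

$$-\log\alpha+\Lambda v\le m\tau/d\le\tau .$$

We claim that $1-(1-x)/(1-e^{-\tau})\ge x^\Lambda$ for $e^{-\tau/\Lambda}\le x\le1$. By convexity it is enough to check the endpoints. Equality holds at $x=1$. At the other endpoint, the claim is equivalent to $e^{\tau/(1+\tau)}+e^{-\tau}\ge2$. This follows by differentiation, since $\tau+\tau/(1+\tau)\ge2\log(1+\tau)$.

Taking $x=e^{-v}$ gives $\alpha-(\alpha-\rho^2)/(2K)\ge\alpha e^{-\Lambda v}\ge1-2W$. With $\omega=1-2K$, we obtain

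$$\alpha\ge1-2W,\qquad\rho^2-\omega\alpha\ge2K(1-2W). \tag{2}$$

Let $\bar a=(a_1+a_2)/2$, and let $V=(\bar f_1-\bar f_2)/(\bar f_1+\bar f_2)$ under the density $(\bar f_1+\bar f_2)/(2\bar a)$. Then $\bar a|EV|\le1-\bar a$. Also $E\sqrt{1-V^2}=\rho/\bar a$, so $\bar a^2EV^2\le\bar a^2-\rho^2$.

Let $Z$ be the score of $C$, independent of $V$, and let $f_1,f_2$ be the densities of $B$. By the triangle inequality, (1), and the Cauchy-Schwarz inequality,

$$\begin{aligned}T(C\cup B)&=\tfrac12E\int|(1+Z)f_1-(1-Z)f_2|\le1-\bar a+\bar aE|Z+V|\\&\le1-\bar a+\bar a\mu+\sqrt{\Sigma},\end{aligned}$$

where $\Sigma=\bar a^2\mu^2+2\bar a(1-\bar a)\mu+4K^2\bar a^2s+\bar a^2-\rho^2$.

It remains to show that $\sqrt\Sigma\le\bar a-\omega-\bar a\mu$. The right side is nonnegative, because $\bar a\ge\alpha\ge1-2W$ and $\mu\le K-W$. Using $2\bar a\le1+\alpha$ and (2),

$$\begin{aligned}(\bar a-\omega-\bar a\mu)^2-\Sigma&=\rho^2-2\bar a\omega+\omega^2-4K(\bar a\mu+K\bar a^2s)\\&\ge\rho^2-\omega\alpha-2K\omega-4KD_K(C)\\&\ge4K\{K-W-D_K(C)\}\ge0.\qquad\square\end{aligned}$$

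**Lemma 2.** *Let $0\le W<K\le1/2$. If an experiment has $D_K\ge K-W$, then*

$$(1-W)(1-W-\Gamma_W)\le(1-K)^2 .$$

Proof of Lemma 2: Put $\delta=K-W$. Replacing the observation by a blank with some probability does not increase $\Gamma_W$, by Jensen's inequality. As that probability goes to one, $D_K$ moves continuously to zero. So we may assume $D_K=\delta$. Define

$$u=u(g,g')=\frac{(g-g')(1+2s+gg')}{(1+s)^2}.$$

Since $(1-gg')(1+2s+gg')\le(1+s)^2$ and $|g-g'|\le1-gg'$, we have

$$(1-gg')|u|\le|g-g'|,\qquad|u|\le1 .$$

Averaging $u$ over $g'$ gives $g/(1+s)$. By antisymmetry and (1), $E\{u(Z-Z')\}=2\delta+2Ws/(1+s)$. The definition of $\psi_W$ therefore gives

$$\Gamma_W\ge2\delta+\frac{2Ws}{1+s}-W\,E\{(1-ZZ')u^2\}. \tag{3}$$

We bound the last expectation. First,

$$E\{(1-gg')u^2\}\le E\{u(g-g')\}=\frac{2s}{1+s}.$$

Next, $(1+s)^2u=g\chi'-g'\chi$ with $\chi=1+2s-g^2$, and $E\chi^2\le(1+s)^2+s\le(1+s)^3$. Hence

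$$Eu^2\le\frac{2sE\chi^2}{(1+s)^4}\le\frac{2s}{1+s}.$$

As $4K^2\le1$, a convex combination of these two bounds gives

$$E\{(1-4K^2gg')u^2\}\le\frac{2s}{1+s}. \tag{4}$$

Write $Z=2Kg+\bar h$, where $\bar h=h-Eh$. The positive and negative parts of $\bar h$ each have mean at most $\mu$, so $-E(\bar h\bar h'u^2)\le2\mu^2$.

Direct substitution gives $|u(\pm1,g')-u(\pm1,0)|\le|g'|$. Since $Eg'=0$, it follows that $|E\{g'u(\pm1,g')^2\}|\le2s$, and hence $|E(hg'u^2)|\le2s\mu$. Also $|E(g'u^2)|\le\sqrt{s\,Eu^2}\le\sqrt2\,s$. Thus $|E(\bar hg'u^2)|\le(2+\sqrt2)s\mu$. Together with (4),

$$E\{(1-ZZ')u^2\}-\frac{2s}{1+s}\le4(2+\sqrt2)Ks\mu+2\mu^2=4\delta^2-(2Ks-\sqrt2\mu)^2 .$$

By (3), $\Gamma_W\ge2\delta-4W\delta^2\ge2\delta-\delta^2/(1-W)$. This is equivalent to the assertion. $\square$

**Lemma 3.** *Suppose $\kappa_d(P,Q)\ge\tau$, where $0<\tau\le2$. Then*

$$\Gamma_w\ge\frac{(1-w)\tau}{d+4}\qquad\text{for }0\le w\le\phi\Big(\frac{d\tau}{d+4}\Big).$$

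*If $\tau=2$, then also $EZ^2\ge1/(d+1)$.*

Proof of Lemma 3: Let $K=\tau/(2+\tau)\le1/2$. Use the trimming

$$\bar f_1=\min\{f_1,(1+\tau)^2f_2\},\qquad\bar f_2=\min\{f_2,(1+\tau)^2f_1\},$$

and put $\bar a=(a_1+a_2)/2$ and $I=\rho-(\bar a-\rho)/\tau$. If $\rho>0$, the hypothesis gives $2b+v/\tau\ge\tau/d$. Since $\bar a\ge\rho e^{v/2}$,

$$I\le\rho\Big(1-\frac v{2\tau}\Big)\le e^{-\tau/(2d)}\le1-\frac\tau{2d+2}.$$

The final bound also holds if $\rho=0$.

Take $M$ as the dominating measure, so that $f_1=1+Z$ and $f_2=1-Z$. Then $(1-K)(1-I)=E\,\ell(|Z|)$, where

$$\ell(z)=\begin{cases}\dfrac{1-K^2}{2K}\big(1-\sqrt{1-z^2}\big),&z\le2K/(1+K^2),\\[1ex] z-K,&\text{otherwise}.\end{cases}$$

In the first range, $1-\sqrt{1-z^2}\le z^2(1+K^2)/2$. Therefore $\ell\le\psi_K$ in both ranges, and

$$E\psi_K(Z)\ge\frac{(1-K)\tau}{2d+2}. \tag{5}$$

For $\tau=2$, this is the last assertion of the lemma.

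The derivative of $\psi_K$ is $1/(2K)$-Lipschitz, and $|c|\le D_K$ by (1). Hence $E\psi_K(Z)\le D_K+D_K^2/(4K)$. Put

$$\delta=\frac K{d+2}=\frac{(1-K)\tau}{2d+4}.$$

Then $\delta+\delta^2/(4K)$ is at most the right side of (5), so $D_K\ge\delta$. Lemma 2 with $W=K-\delta$ gives

$$\frac{\Gamma_W}{1-W}\ge1-\Big(1+\frac\tau{2d+4}\Big)^{-2}\ge\frac\tau{d+2+\tau}\ge\frac\tau{d+4}.$$

For $|z|\le1$, the ratio $\psi_w(z)/(1-w)$ is nonincreasing in $w\in[0,1/2]$. So the same bound holds for every $w\le W$. Finally, $\phi(x)\le x/(2+x)$ and $\tau\le2$ give

$$\phi\Big(\frac{d\tau}{d+4}\Big)\le K\frac{d(2+\tau)}{d(2+\tau)+8}\le K\frac d{d+2}\le W.\qquad\square$$

For the next lemma, let $U$ be uniform on $[-2w,2w]$ and put $H_w(y)=E|y+U|=w+\psi_w(y)$. Then $\partial_wH_w(y)=(1-y^2/(4w^2))_+$.

**Lemma 4.** *For $0<w<1/2$, $|y|\le1$ and $0\le z\le1$,*

$$\Delta_w(y,z):=E\{z(1+yU)-|y+U|\}_+\ge\frac{1-2w}{1-w}\,\psi_w(z)\,\partial_wH_w(y).$$

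Proof of Lemma 4: Put $t=2w$. We may assume $y=xt$ with $0\le x<1$. Since $1-t^2\ge(1-2w)/(1-w)$, it is enough to prove $\Delta_w(y,z)\ge(1-t^2)(1-x^2)\psi_w(z)$.

If $z\ge t$, dropping the positive part gives

$$\Delta_w(y,z)\ge z-w-wx^2\ge(1-x^2)(z-w).$$

Now let $z<t$. As a function of $U$, the integrand is a triangle with its peak at $-y$, height $z(1-y^2)$, and slopes $1+yz$ and $-(1-yz)$. Its right half ends at $(z-y)/(1-yz)\le t$, so it lies in $[-t,t]$. Its left half has base at most $t$, and the peak is at distance $(1-x)t$ from $-t$. So at least the fraction $1-x^2$ of the area of the left half lies over $[-t,t]$. Hence

$$\Delta_w(y,z)\ge\frac{z^2(1-y^2)^2}{4t}\Big(\frac1{1-yz}+\frac{1-x^2}{1+yz}\Big)\ge\psi_w(z)(1-y^2)^2\Big(1-\frac{x^2}2\Big).$$

Writing $1-y^2=(1-x^2)+x^2(1-t^2)$ shows that $(1-y^2)^2\ge(1-x^2)(1-t^2)(1+x^2)$. It remains to note that $(1+x^2)(1-x^2/2)\ge1$. $\square$

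**Lemma 5.** *Let $A$ consist of $m\le d$ covariates with $\kappa_d\ge\tau$, where $0\le\tau\le2$, and put $W=\phi(m\tau/(d+4))$. For every $C$ disjoint from $A$,*

$$\{1-T(C\cup A)\}^2\le(1-W)\{1-W-\Gamma_W(C)\}.$$

*In particular, $T(A)\ge W$.*

Proof of Lemma 5: For an experiment, define

$$\varphi(t)=\int_{f_1f_2>0}\sqrt{f_1f_2}\,(f_1/f_2)^{it/2}.$$

Let $E_t$ denote averaging over a standard Cauchy variable $t$. Since $E_te^{itx}=e^{-|x|}$,

$$1-T=\int\min(f_1,f_2)=E_t\varphi(t). \tag{6}$$

These transforms multiply over independent experiments, and the doubled experiment has transform $|\varphi|^2$. Put $G=\exp\{-\frac12\sum_{j\in A}(1-|\varphi_j|^2)\}$. Since $x\le e^{-(1-x^2)/2}$ for $x\ge0$,

$$\{1-T(C\cup A)\}^2\le\{E_t(G|\varphi_C|)\}^2\le E_tG\cdot E_t(G|\varphi_C|^2). \tag{7}$$

Let $\mathcal E$ be any experiment. Draw a uniform sign and observe $\mathcal E$ at time $0$. For each $j\in A$, observe a fresh copy of the doubled experiment of $j$ at each arrival of an independent Poisson process of rate $1/2$. The observations up to time $1$ form an experiment with transform $G\varphi_{\mathcal E}$.

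The posterior mean $\Xi_r$ of the sign at time $r$ is a Markov jump process with bounded jump rate. An arrival of type $j$ moves it from $y$ to $(y+z)/(1+yz)$, where $z$ has the law of $\tilde Z_j$ reweighted by $1+yz$. By the symmetry of $\tilde Z_j$, the mean of $H_w$ after this jump is

$$E|y+U+\tilde Z_j(1+yU)|=H_w(y)+E\Delta_w(y,|\tilde Z_j|).$$

Suppose $m\tau>0$, and put $w(r)=\phi(rm\tau/(d+4))$ for $0\le r\le1$. For $r>0$ and $w=w(r)$, Lemmas 3 and 4 show that the generator $\mathcal L$ satisfies

$$\mathcal LH_w\ge\frac12\,\frac{1-2w}{1-w}\sum_{j\in A}\Gamma_w(j)\,\partial_wH_w\ge\frac{(1-2w)m\tau}{2(d+4)}\,\partial_wH_w=\frac{dw}{dr}\,\partial_wH_w .$$

Thus the continuous function $r\mapsto EH_{w(r)}(\Xi_{1-r})$ has a nonpositive derivative on $(0,1)$. Comparing its endpoints and using (6),

$$1-E_t(G\varphi_{\mathcal E})=E|\Xi_1|\ge EH_W(\Xi_0)=W+E\psi_W(\Xi_0).$$

This also holds when $m\tau=0$, by Jensen's inequality. Take $\mathcal E$ to be uninformative, and then take it to be the doubled experiment of $C$. The two results bound the two factors in (7). $\square$

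**Lemma 6.** *Let $\hat S$ be any set of $d$ covariates, and let $\tau$ be the smallest value of $\kappa_d$ in it. If $\tau\ge2$, then $T(\hat S)\ge1/2$. If $\tau<2$ and every covariate outside $\hat S$ has $\kappa_d\le\lambda\tau+\eta$, where $\lambda\ge1$ and $\eta\ge0$, then*

$$T(\hat S)\ge\frac{d}{(2d+8)\lambda}\,(T_d^*-\eta).$$

Proof of Lemma 6: Suppose $\tau\ge2$, and let $\xi$ be the uniform sign. For $j\in\hat S$, the variables $Z_j/EZ_j^2-\xi$ are centered and independent given $\xi$. Their second moments are $1/EZ_j^2-1\le d$, by Lemma 3. Hence half the average of the $Z_j/EZ_j^2$ estimates $\xi$ with mean squared error at most $1/2$. The score $Z$ of $\hat S$ is the best estimator, so $1-EZ^2\le1/2$. Thus $T(\hat S)=E|Z|\ge1/2$.

Now suppose $\tau<2$. By increasing $\eta$ slightly and passing to the limit, we may assume that $\bar\tau=\lambda\tau+\eta$ is positive and strictly exceeds every index outside $\hat S$. Let $S$ attain $T_d^*$, and put

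$$C=S\cap\hat S,\quad A=\hat S\setminus S,\quad B=S\setminus\hat S,\quad\theta=\frac{|A|}d=\frac{|B|}d,\quad\epsilon=\frac d{d+4}.$$

The function $\phi$ is concave, vanishes at $0$, and has slope at most $1/2$. Therefore

$$\phi(x\bar\tau)\le\frac\lambda\epsilon\,\phi(\epsilon x\tau)+\frac\eta2\qquad(0\le x\le1). \tag{8}$$

Take any $K<T(S)/2$ and put $K_1=(\epsilon/\lambda)(K-\eta/2)$. It is enough to prove $T(\hat S)\ge K_1$.

If $K\le\phi(\bar\tau)$, then $K_1\le\phi(\epsilon\tau)\le T(\hat S)$, by (8) and Lemma 5 applied to all of $\hat S$.

Otherwise, put $W=\phi(\epsilon\theta\tau)$. If $K_1\le W$, Lemma 5 gives $T(\hat S)\ge T(A)\ge K_1$. If $K_1>W$, then Lemma 1, the inequality $T(C\cup B)>2K$, and (8) give

$$D_{K_1}(C)\ge D_K(C)>K-\phi(\theta\bar\tau)\ge\frac\lambda\epsilon(K_1-W)\ge K_1-W .$$

Lemmas 2 and 5 now give $\{1-T(\hat S)\}^2\le(1-K_1)^2$. $\square$

**Proof of Theorem 3.1:** The first bound is Lemma 6 with $\lambda=1$ and $\eta=0$.

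For the second, let $b_j=-\log\rho(\{j\})$. Every trimming has $b\ge b_j$, and the untrimmed pair has $v=2b_j$. Hence

$$2db_j\le\kappa_d(P_j,Q_j)\le2db_j+1 .$$

The set $\hat S$ maximizes the sum of the indexes. For an optimal $S$, it follows that $2\sum_{\hat S}b_j+1\ge2\sum_Sb_j$. By (2.1),

$$4R(\hat S)^2\le\rho(\hat S)^2\le e\,\rho(S)^2\le4eR_d^*.\qquad\square$$

**Proof of Theorem 3.2:** Agrawal [18] proved that the empirical law $\hat P$ of $n$ observations on $L$ categories satisfies $E\exp\{tD_{\rm KL}(\hat P\|P)\}\le(1-t/n)^{-(L-1)}$ for $0\le t<n$. Take $t$ to be half the class sample size and apply a union bound. Since $\|\sqrt{\hat f}-\sqrt f\|_2^2\le D_{\rm KL}(\hat P\|P)$, with probability at least $1-\zeta$ all $2p$ empirical densities satisfy

$$\|\sqrt{\hat f}-\sqrt f\|_2\le\varepsilon:=\sqrt{2\{L\log2+\log(2p/\zeta)\}/n}.$$

We may assume that $\sqrt d\,\varepsilon$ is below a small absolute constant, since otherwise the theorem is trivial for large $C_0$.

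Consider a trimming whose value in (2.2) is at most $4$, so that $\rho\ge e^{-2}$. Define angles in $[0,\arccos e^{-2}]$ by

$$\cos\theta_1=\sqrt{a_1},\qquad\cos\theta_2=\sqrt{a_2},\qquad\cos\theta_3=\rho/\sqrt{a_1a_2}.$$

Perturb each $\sqrt{f_r}$ by at most $\varepsilon$, keeping the fractions $\bar f_r/f_r$ fixed (with $0/0=0$). The unit vectors $(\sqrt{a_r},\sqrt{1-a_r})$ move by at most $\varepsilon$. So do the vectors $\sqrt{\bar f_r}$, whose norms are at least $e^{-2}$. Hence each angle changes by $O(\varepsilon)$.

The numbers $x_i=\sqrt{-2d\log\cos\theta_i}\le2$ therefore change by $O(\sqrt d\,\varepsilon)$. The value in (2.2) equals $|x|^2/2+\sqrt{|x|^4/4+x_3^2}$, which is Lipschitz on bounded sets. Thus, whenever either the true or the empirical index is at most $3$, the other exceeds it by at most $\eta_0=C_1\sqrt d\,\varepsilon\le1$, where $C_1$ is absolute.

Let $\tau$ be the smallest true index in $\hat S$. If $\tau<2$, every covariate outside $\hat S$ has empirical index at most $\tau+\eta_0$, and hence true index at most $\tau+2\eta_0$. Whether or not $\tau<2$, Lemma 6 gives $T(\hat S)\ge dT_d^*/(2d+8)-\eta_0$.

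By (2.1), each fitted product law on $\hat S$ is within total variation distance $\sqrt d\,\varepsilon$ of the true law. So the fitted classifier loses at most $4\sqrt d\,\varepsilon$ from $T(\hat S)$. $\square$

**Proof of Theorem 3.3:** Let $\beta=(2R)^{1/d}$. Consider the binary experiment

$$\mathcal Z_\beta:\quad P=(1,0),\qquad Q=(\beta,1-\beta),$$

and its reversal $(Q,P)$. For $i$ copies of the first and $k$ copies of the second, only one outcome is possible in both classes. Hence $1-T=\beta^{\max(i,k)}$.

List first $\lfloor d/2\rfloor$ copies of the experiment with the larger index (either one if they tie), and then $d$ copies of the other. The best subset has $1-T=\beta^d$. The selected set contains $\lfloor d/2\rfloor$ copies of one experiment and $\lceil d/2\rceil$ of the other, so it has $1-T=\beta^{\lceil d/2\rceil}$. As $\beta\to1$, the ratio of the gains tends to $\lceil d/2\rceil/d$. $\square$

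**Proof of Theorem 3.4:** The expansion $\mathrm{JS}=\sum_{i\ge1}EZ^{2i}/\{2i(2i-1)\}$ gives $EZ^2/2\le\mathrm{JS}\le(\log2)EZ^2$. Also, $\rho=E\sqrt{1-Z^2}$ lies between $1-EZ^2$ and $1-EZ^2/2$. For an optimal $S$, (2.1) gives

$$(T_d^*)^2\le2\sum_SEZ_j^2\le4\log2\sum_{\hat S}EZ_j^2 .$$

Using (2.1) again,

$$T(\hat S)\ge1-\exp\{-(T_d^*)^2/(8\log2)\}\ge(T_d^*)^2/7 .$$

For the second assertion, let $\mathcal B_z$ be the binary experiment with $P=(\frac{1+z}2,\frac{1-z}2)$ and $Q=(\frac{1-z}2,\frac{1+z}2)$. Take $d$ copies of $\mathcal B_z$ and $d$ copies of $\mathcal Z_{1-3z^2}$. Their JS divergences are at most $z^2\log2$ and at least $\frac32z^2\log2$, respectively. Both methods therefore select the second group, and $T(\hat S)\le3dz^2$.

With independent uniform signs $\sigma_j$, the first group has gain $zE|\sum_j\sigma_j|+O(z^3)$ as $z\to0$. The second and fourth moments and Hölder's inequality give $E|\sum_j\sigma_j|\ge\sqrt{d/3}$. Hence $T(\hat S)\le10(T_d^*)^2$ for small $z$, and $T_d^*\to0$. $\square$

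**Proof of Theorem 3.5:** Compare $\mathcal B_z$ with $\mathcal Z_{1-y}$, where $y=z\bar d^{-1/4}$.

If for some $z$ the index of $\mathcal Z_{1-y}$ is at least that of $\mathcal B_z$, take one copy of each and list $\mathcal Z_{1-y}$ first. At size $1$, the ratio of the gains is $y/z=\bar d^{-1/4}$.

Otherwise, take $\bar d$ copies of each. At size $\bar d$, the copies of $\mathcal B_z$ are selected, and their gain is at most $z\sqrt{\bar d}$ by (2.1). The other copies have gain $1-(1-y)^{\bar d}\sim z\bar d^{3/4}$ as $z\to0$. This proves the first assertion.

For the second, (2.2) gives $\sqrt r\,\kappa_k\le\kappa_{rk}\le r\kappa_k$ for real $k>0$ and $r\ge1$. Each $d\le\bar d$ is within a factor $\sqrt{\bar d}$ of $\sqrt{\bar d}$. So if $\kappa_{\sqrt{\bar d}}$ ranks $j$ above $i$, then $\kappa_d(P_i,Q_i)\le\bar d^{1/4}\kappa_d(P_j,Q_j)$. Apply Lemma 6 with $\lambda=\bar d^{1/4}$ and $\eta=0$, and note that $d/(2d+8)\ge1/10$. $\square$
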